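\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\mem}{\mathfrak m}
\newcommand{\sv}{\mathfrak s}
\newcommand{\eps}{\varepsilon}
\newcommand{\ep}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The Memory of Broker-Trader Nash Equilibria\\ with Differing Filtrations}
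\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many state variables agents with differing filtrations need in order to play a Nash equilibrium. The setting is a well-posed, finite-horizon, linear-quadratic game with constant coefficients and exogenous Gauss--Markov signals, such as the game between a broker and several informed traders. If every strongly connected group of agents has a least informed member, finitely many linear filters implement the equilibrium exactly. For every other pattern of interaction and information, the number of linear filters needed for an $\eps$-Nash equilibrium is at most of order $\ell(\eps)=\log(1/\eps)/\log\log(1/\eps)$, and some game with that pattern attains this order. For one asset with an Ornstein--Uhlenbeck drift, permanent impact and risk-neutral agents, we find the sharp constants on every horizon. The number is bounded if the broker sees only the price. It is asymptotic to $\ell(\eps)/6$ if she and a single trader each have a private signal, and to $\ell(\eps)/8$ if she sees the private signals of two or more identical traders. In the last two cases, nonlinear strategies with polynomially bounded sensitivity cannot improve the order.
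\end{abstract}

\section{Introduction}

This article asks how much a broker and her informed clients must remember in order to trade at equilibrium when each of them sees a different part of the market. Our starting point is the game of Wu and Jaimungal \cite{WJ}. A trader who knows the drift of the assets deals with a broker, who hedges in a lit market and observes only prices. Wu and Jaimungal describe the equilibrium by a forward-backward system with two filtrations and prove that it is uniquely solvable on short horizons. They leave open a closed-form solution, the case of several traders with differing information, and numerical approximation by deep learning.

These three problems depend on one question. A broker who forecasts her clients' trades must forecast their forecasts of her own trades, and so on. A solution by Kalman filters, a Markovian PDE or a recurrent network requires this hierarchy to be summarized by finitely many state variables. We therefore study $\mem(\eps)$, the least number of linear filters per agent with which an $\eps$-Nash equilibrium can be played.

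We work with well-posed linear-quadratic games on a finite horizon, with constant coefficients and Gauss--Markov signals. As in \cite{WJ}, information is exogenous: agents do not learn from each other's trades. A \emph{pattern} records who influences whom, and who knows at least as much as whom. Put
\[
\ell(\eps):=\frac{\log(1/\eps)}{\log\log(1/\eps)}.
\]
Our main result, Theorem \ref{main}, shows that there are only two kinds of patterns. If every strongly connected group of agents contains a least informed member, then $\mem$ is bounded in every game with the pattern. Otherwise $\mem(\eps)=O(\ell(\eps))$ in every game with the pattern, and some such game attains this order.

The second alternative occurs in the broker-trader game itself. Take one asset with an Ornstein--Uhlenbeck drift, permanent impact and risk-neutral agents. Let each of $N$ traders observe the price and a private noisy signal. Corollary \ref{star} and Theorem \ref{sharp} give the following for every horizon and all positive costs, impacts and signal precisions.
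\begin{center}
\begin{tabular}{lll}
\toprule
The broker observes & Traders & $\mem(\eps)$ as $\eps\to0$\\
\midrule
the price only & any $N$ & bounded\\
the price and a signal of her own & $N=1$ & $\sim\ell(\eps)/6$\\
the price and all traders' signals & $N\ge2$, identical & $\sim\ell(\eps)/8$\\
\bottomrule
\end{tabular}
\end{center}
Thus the broker's ignorance in \cite{WJ} is what keeps the multi-trader game finite dimensional. In the last two rows, the order $\ell(\eps)$ persists for nonlinear strategies of polynomially bounded sensitivity (Theorem \ref{nonlinear}). With inventory penalties and transient impact, we prove a slightly weaker lower bound for almost every strength of these effects, up to the first loss of well-posedness (Theorem \ref{penalties}).

The upper bound comes from a Goursat problem that the equilibrium's response kernel solves on a triangle. Each iteration of this problem adds a bounded number of states, and the error after $n$ iterations is $C^n/n!$. For the lower bound we solve the two non-nested games by a series. We then find the decay rate of the singular values of the map from past signals to future trades.

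The regress of forecasts goes back to Townsend \cite{Tow}. For stationary models with exogenous ARMA signals, Huo and Takayama \cite{HT} prove that the equilibrium has a finite-state representation. With endogenous signals it can be infinite dimensional \cite{MR,HT,CJ}, and Nimark \cite{Nim} approximates it by truncating the hierarchy. Babichenko \cite{Bab} describes finite-horizon equilibria as fixed points in impulse-response kernels. For infinite-horizon zero-sum games with private measurements of a controlled state, Guan, Shames and Summers \cite{GSS} observe numerically that the Hankel singular values of higher-order beliefs decay quickly, and they give upper estimates. We have not found matching upper and lower bounds on the number of states in this literature.

In decentralized control, Lessard and Lall \cite{LL} solve the two-player nested team problem. Nayyar and Lessard \cite{NL} find finite-dimensional sufficient statistics for teams on multitrees. Their work is the closest precedent for Theorem \ref{finite}, and conditioning on common information is an idea from that field. Linearity of Gaussian equilibria goes back to Radner \cite{Rad}, and the link between state dimension and the rank of a kernel is classical \cite{Bro}. On the trading side, the broker-trader model is due to Cartea and S\'anchez-Betancourt \cite{CS}, and its full-information Nash equilibrium is studied in \cite{CJS}.

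Section \ref{setting} sets out the model and defines memory. Section \ref{convex} reduces approximate equilibria to the approximation of kernels. Section \ref{fin} treats finite memory, and Section \ref{approx} proves the general upper bound. Section \ref{informed} solves the two games with an informed broker, and Section \ref{dich} proves the dichotomy.

\section{The Multi-Trader Setting}\label{setting}

This section introduces the signals, the broker-trader game, and the class of games that contains it. Throughout, $C$ denotes a constant that may depend on the game and may change from line to line. It never depends on $n$ or $\eps$.

\medskip\noindent\textbf{Signal model:} Fix $T\in(0,\infty)$. Let $W$ be an $m$-dimensional Brownian motion and $X_0$ an independent, possibly degenerate, Gaussian vector. Let $\FF=(\F_t)$ be their augmented filtration. For constant matrices $F,\Gamma,H$, the factor $X$ and the signal $Z$ satisfy
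\begin{equation}\label{signal}
\mathrm dX_t=FX_t\dd t+\Gamma\dd W_t,\qquad \mathrm dZ_t=HX_t\dd t+\mathrm dW_t,\qquad Z_0=0 .
\end{equation}
We call the coordinates of $Z$ \emph{channels}. Agent $i\in\{0,\dots,N\}$ observes a set $O_i$ of channels, and $\FF^i=(\F^i_t)$ is the augmented filtration of $Z^{O_i}$. If $X_0$ is deterministic, an agent who observes every channel has full information.

A strategy of agent $i$ is a square-integrable, $\FF^i$-progressively measurable process with values in $\RR^{d_i}$. Profiles $u=(u^0,\dots,u^N)$ form a Hilbert space $\HH^2$ with $\|u\|^2=\EE\int_0^T|u_t|^2\dd t$. The orthogonal projection onto $\HH^2$ is given by $(\Pi v)^i_t=\EE[v^i_t\,|\,\F^i_t]$ for a.e.\ $t$.

\medskip\noindent\textbf{Prices and inventories:} Agent $0$ is the broker and trades $K$ assets in the lit market at rate $\nu$. Trader $i\ge1$ trades with her at rate $\eta^i$. The unimpacted price is $z=z_0+\sigma Z^{O}$, where $\sigma$ is invertible and $O$ is a set of $K$ channels observed by everyone. Its drift $\alpha$ is a linear function of $X$. The midprice is $S=z+Y$, and
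\[
\dot Y=h\nu-pY,\qquad \dot Q^0=\nu-\textstyle\sum_{i\ge1}\eta^i,\qquad \dot Q^i=\eta^i ,
\]
where $z$, $Y$ and the inventories have deterministic initial values.

\medskip\noindent\textbf{Performance criteria:} Following \cite{WJ}, the agents maximize
\begin{align*}
J^0&=\EE\Big[\int_0^T\!\Big(\sum_{i\ge1}(S_t+b^i\eta^i_t)^\top\eta^i_t-(S_t+a\nu_t)^\top\nu_t-(Q^0_t)^\top r^0Q^0_t\Big)\mathrm dt+(S_T-\phi Q^0_T)^\top Q^0_T\Big],\\
J^i&=\EE\Big[-\int_0^T\!\Big((S_t+b^i\eta^i_t)^\top\eta^i_t+(Q^i_t)^\top r^iQ^i_t\Big)\mathrm dt+(S_T-\psi^iQ^i_T)^\top Q^i_T\Big].
\end{align*}
Here $a,b^i$ are positive definite, $h,p,r^0,r^i,\psi^i,\phi-h/2$ are positive semi-definite, and $hp=ph$.

\medskip\noindent\textbf{Linear-quadratic games:} A \emph{state-space operator} on vector-valued functions in $L^2[0,T]$ is a map
\[
f\mapsto Df+\mathsf Cy,\qquad \dot y=\mathsf Ay+\mathsf Bf,
\]
where the matrices are constant and $y(0)$ is a bounded linear function of $f$. We call $D$ its instantaneous part. This class is closed under sums, compositions, and forming or extracting blocks. It contains integration over $[0,t]$ and over $[t,T]$ against a weight $\ep^{(t-s)\mathsf A}$. In particular it contains
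\[
Vf(t):=\int_t^Tf(r)\dd r .
\]

\begin{dfn}\label{lq}
A \emph{linear-quadratic game} has criteria of the form
\[
J^i(u)=-\EE\Big\langle u^i,\ \tfrac12\cA_{ii}u^i+\sum_{j\ne i}\cA_{ij}u^j-\cB_iX\Big\rangle_{L^2[0,T]}+(\text{terms without }u^i).
\]
Here $\cA=(\cA_{ij})$ and $\cB=(\cB_i)$ are state-space operators, each $\cA_{ii}$ is self-adjoint and coercive, and the instantaneous part $D$ of $\cA$ has $D+D^\top$ positive definite. The game is \emph{well posed} if $\Pi\cA$ is invertible on $\HH^2$.
\end{dfn}

\begin{lem}\label{btlq}
The broker-trader game is a linear-quadratic game, with $\cA_{ij}=0$ for distinct traders $i,j$. It is well posed for small $T$.
\end{lem}
\begin{proof}
By \cite[Propositions 3.4 and 3.5]{WJ}, with $\sum_j\eta^j$ as the broker's client flow, the pathwise gradients of $J^0$ in $\nu$ and of $J^i$ in $\eta^i$ are
\begin{equation}\label{grad}
\begin{aligned}
&-2a\nu_t-(2\phi-h)Q^0_T+\int_t^T\Big(\alpha_s+h\sum_j\eta^j_s-pY_s-\big(h\ep^{(t-s)p}p+2r^0\big)Q^0_s\Big)\mathrm ds,\\
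&-2b^i\eta^i_t-2\psi^iQ^i_T+\int_t^T\big(\alpha_s+h\nu_s-pY_s-2r^iQ^i_s\big)\dd s .
\end{aligned}
\end{equation}
Append a constant coordinate to $X$ to carry the initial values. Then \eqref{grad} equals $\cB X-\cA u$ for state-space operators with $D=\operatorname{diag}(2a,2b^1,\dots,2b^N)$. Each $-\cA_{ii}$ is a Hessian, so it is self-adjoint. By \cite[Propositions 3.1 and 3.2]{WJ}, each criterion is concave in the agent's own strategy, also when $a$ and $b^i$ are halved. This gives coercivity. Finally, $\|\cA-D\|=O(T)$ as $T\to0$, so $\Pi\cA$ is invertible for small $T$.
\end{proof}

It remains to define approximate equilibria and their memory.

\begin{dfn}\label{memory}
The \emph{regret} of a profile is the most that any agent can gain by a unilateral deviation to any admissible strategy. A profile is an \emph{$\eps$-Nash equilibrium} if its regret is at most $\eps$, and a \emph{Nash equilibrium} if its regret is zero. A strategy $v$ of agent $i$ has \emph{memory at most $n$} if
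\[
v_t=\bar v(t)+\Phi(t)\xi_t,\qquad \mathrm d\xi_t=\Theta(t)\xi_t\dd t+\Psi(t)\dd Z^{O_i}_t,\qquad\xi_0=0\in\RR^n,
\]
for deterministic square-integrable $\bar v,\Phi,\Theta,\Psi$. We write $\mem(\eps)$ for the least $n$ such that some $\eps$-Nash equilibrium consists of strategies of memory at most $n$.
\end{dfn}

The state $\xi$ may contain Kalman--Bucy filters, moving averages, inventories and impact states, all with time-dependent coefficients.

\section{Convex analysis of approximate equilibria}\label{convex}

We show here that regret is comparable to the squared distance from the equilibrium, and that the equilibrium is linear in the signals. Together these facts turn memory into a question about the rank of a kernel.

\begin{lem}\label{regret}
A profile $u$ is a Nash equilibrium if and only if
\begin{equation}\label{foc}
\Pi(\cA u-\cB X)=0 .
\end{equation}
A well-posed game has a unique Nash equilibrium $u$, and the regret of any profile $v$ lies between $C^{-1}\|v-u\|^2$ and $C\|v-u\|^2$.
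\end{lem}
\begin{proof}
Let $R=\Pi(\cA v-\cB X)$. Adding $w$ to $v^i$ changes $J^i$ by $-\EE\langle w,R^i\rangle-\frac12\EE\langle w,\cA_{ii}w\rangle$. If $c\le\cA_{ii}\le c'$, the supremum over $w$ lies between $\|R^i\|^2/(2c')$ and $\|R^i\|^2/(2c)$. This proves the first claim. The others follow from $R=\Pi\cA(v-u)$.
\end{proof}

Let $\Delta=\{(t,s):0\le s\le t\le T\}$. Let $\cL$ be the closed span in $L^2(\Omega)$ of the constants and the coordinates of $X_0$ and $W_s$, $s\le T$.

\begin{lem}\label{linear}
In a well-posed game, each equilibrium strategy has the form
\begin{equation}\label{kernel}
v_t=\bar v(t)+\int_0^tG(t,s)\dd Z^{O_i}_s,\qquad\bar v\in L^2[0,T],\quad G\in L^2(\Delta).
\end{equation}
Every strategy of this form satisfies $C^{-1}\|G\|\le\|v\|\le C(\|\bar v\|+\|G\|)$.
\end{lem}
\begin{proof}
For deterministic $G\in L^2[0,t]$, solving \eqref{signal} gives
\begin{equation}\label{shock}
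\int_0^tG\dd Z=\lambda(0)X_0+\int_0^t(G+\lambda\Gamma)\dd W,\qquad\lambda(s):=\int_s^tG(r)H\ep^{(r-s)F}\dd r .
\end{equation}
The map $G\mapsto G+\lambda\Gamma$ is the identity plus a Volterra operator with bounded kernel, so its inverse is bounded uniformly in $t$. Hence \eqref{shock} has variance at least $C^{-1}\|G\|^2$ and second moment at most $C\|G\|^2$. This gives the two inequalities. It also shows that $\cL^i_t=\{c+\int_0^tG\dd Z^{O_i}\}$ is closed, and that $(c,G)$ depends continuously on the element it represents.

By joint Gaussianity, $\EE[\,\cdot\,|\F^i_t]$ maps $\cL$ into $\cL^i_t\subset\cL$. Being self-adjoint, it commutes with the orthogonal projection $P$ onto $\cL$. Moreover, $P$ commutes with $\cA$ and $\cB$ and fixes $X$. So $Pu$ solves \eqref{foc}, and uniqueness gives $u=Pu$. Therefore the coordinates of $u^i_t$ lie in $\cL^i_t$ for a.e.\ $t$.
\end{proof}

For a square-integrable process $\xi$ with coordinates in $\cL$, not necessarily adapted, define
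\[
\rho[\xi](t,s):=\partial_s\Cov(\xi_t,Z_s)=\partial_s\Cov(\xi_t,W_s)+\Cov(\xi_t,X_s)H^\top,\qquad(t,s)\in\Delta .
\]
Write $\rho_k$ for the column of channel $k$. The map $\rho$ is linear and bounded into $L^2(\Delta)$. It satisfies $\rho[V\xi]=V\rho[\xi]$, where $V$ acts on $t$. Also,
\begin{equation}\label{orth}
\EE[\xi_t\,|\,\F^i_t]=0\text{ for a.e.\ }t\quad\Longrightarrow\quad\rho_k[\xi]=0\text{ for all }k\in O_i .
\end{equation}

The next proposition is the source of our lower bounds. We write $\sv_1\ge\sv_2\ge\cdots$ for singular values.

\begin{prp}\label{hankel}
In a well-posed game, take a scalar entry of the kernel of an equilibrium strategy. Let $\cK:L^2[0,T/2]\to L^2[T/2,T]$ be the integral operator that it defines. If $\mem(\eps)\le n$, then $\sv_{n+1}(\cK)\le C\sqrt\eps$.
\end{prp}
\begin{proof}
By variation of constants, a strategy of memory at most $n$ has the form \eqref{kernel} with a kernel $\tilde\Phi(t)\tilde\Psi(s)$ of inner dimension $n$. Each entry of this kernel defines an operator of rank at most $n$ on the rectangle $[T/2,T]\times[0,T/2]\subset\Delta$. By Lemmas \ref{regret} and \ref{linear}, the kernels of an $\eps$-Nash equilibrium are within $C\sqrt\eps$ of the equilibrium kernels in $L^2(\Delta)$.
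\end{proof}

\section{Finite Memory Nash Equilibria}\label{fin}

We now give a condition under which the hierarchy of forecasts closes.

\begin{dfn}
A \emph{pattern} is a directed graph without loops on the agents, together with a preorder $\preceq$. A game \emph{has} this pattern if
\begin{itemize}
\item for $i\ne j$, $\cA_{ij}\neq0$ only when $j\to i$ is an edge, and
\item $i\preceq j$ implies $O_i\subset O_j$.
\end{itemize}
A nonempty set $\cC$ of agents is \emph{strongly connected} if each member can be reached from each other member along edges inside $\cC$. The pattern is \emph{rooted} if every strongly connected set $\cC$ contains an agent $o$ with $o\preceq i$ for all $i\in\cC$.
\end{dfn}

Call a process a \emph{finite forecast} if it equals $\Phi(t)\,\EE[\zeta\,|\,\F_t]$ for a deterministic square-integrable $\Phi$ and a finite vector $\zeta$ of elements of $\cL$.

\begin{lem}\label{forecast}
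The factor $X$ and every strategy of finite memory are finite forecasts. Conversely, for $\Phi,\zeta$ as above, the strategy $\Phi(t)\,\EE[\zeta\,|\,\F^i_t]$ has finite memory.
\end{lem}
\begin{proof}
With $\xi$ as in Definition \ref{memory}, the pair $(X,\xi)$ solves a linear equation with deterministic coefficients and additive noise $W$. It is therefore a continuous deterministic matrix times a Gaussian $\FF$-martingale. This proves the first claim.

For the second, let $\hat X_t=\EE[X_t\,|\,\F^i_t]$ and $\mathrm dI=\mathrm dZ^{O_i}-(H\hat X)^{O_i}\dd t$. By the Kalman--Bucy theorem \cite[Chapter 10]{LS}, $I$ is a Brownian motion and $\mathrm d\hat X=F\hat X\dd t+L(t)\dd I$ for a continuous deterministic $L$. In particular, $I$ generates $\FF^i$. Joint Gaussianity gives $\EE[\zeta\,|\,\F^i_t]=\EE\zeta+\int_0^t\Psi\dd I$ with $\Psi$ deterministic and square integrable. The pair $(\hat X,\int_0^\cdot\Psi\dd I)$ solves a linear equation driven by $Z^{O_i}$. Its initial value contributes only a deterministic term.
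\end{proof}

\begin{thm}\label{finite}
In a well-posed game with a rooted pattern, every equilibrium strategy has finite memory.
\end{thm}
\begin{proof}
We treat the agents one at a time. Let $w$ collect $X$ and the strategies already known to have finite memory. By Lemma \ref{forecast}, $w_t=\Phi(t)\,\EE[\zeta\,|\,\F_t]$. The graph on the remaining agents has a strongly connected component $\cC$ that receives no edge from the other remaining agents. Let $o$ be a least element of $\cC$. It suffices to show that $u^o$ has finite memory.

Let $g$ be the rows of $\cA u-\cB X$ that belong to $\cC$. They involve only $u^\cC$ and $w$, so pathwise
\[
g=D_\cC u^\cC+D'w+\mathsf Cy,\qquad\dot y=\mathsf Ay+\mathsf Bu^\cC+\mathsf B'w .
\]
The principal submatrix $D_\cC$ of $D$ is invertible, because $D+D^\top$ is positive definite. Eliminate $u^\cC$ and solve backwards from $T$. For constant matrices $\mathsf A_1,\mathsf B_1,\mathsf B_2$,
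\[
y_t=\ep^{(t-T)\mathsf A_1}y_T-\int_t^T\ep^{(t-r)\mathsf A_1}(\mathsf B_1w_r+\mathsf B_2g_r)\dd r,\qquad u^\cC_t=D_\cC^{-1}(g_t-D'w_t-\mathsf Cy_t).
\]
Every member of $\cC$ knows at least as much as $o$. Hence \eqref{foc} and the tower property give, for a.e.\ $r$ and all $t\le r$,
\[
\EE[g_r\,|\,\F^o_t]=0,\qquad\EE[w_r\,|\,\F^o_t]=\Phi(r)\,\EE[\zeta\,|\,\F^o_t].
\]
Conditioning the formulas for $y_t$ and $u^\cC_t$ on $\F^o_t$ now yields
\[
u^o_t=\EE[u^o_t\,|\,\F^o_t]=\Phi_1(t)\,\EE[y_T\,|\,\F^o_t]+\Phi_2(t)\,\EE[\zeta\,|\,\F^o_t]
\]
with deterministic square-integrable $\Phi_1,\Phi_2$. The vector $y_T$ is a bounded linear function of the path of $(u,X)$, so its coordinates lie in $\cL$ by Lemma \ref{linear}. Lemma \ref{forecast} completes the step.
\end{proof}

This applies to the multi-trader extension proposed in \cite{WJ}.

\begin{cor}\label{star}
Suppose that the broker observes only prices and that the broker-trader game is well posed. Then its equilibrium has finite memory, for any number of assets and traders and whatever further channels each trader observes.
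\end{cor}
\begin{proof}
Order the agents by inclusion of the sets $O_i$. By Lemma \ref{btlq}, a strongly connected set with more than one member contains the broker, and she is a least element.
\end{proof}

\section{Approximation Analysis}\label{approx}

For other patterns the hierarchy need not close. The next theorem shows that it can always be truncated with a factorially small error. Beyond well-posedness, it needs no smallness of the horizon or of the interaction.

\begin{thm}\label{upper}
Consider a well-posed game with equilibrium $u$, and let $d=\max_id_i$. For each $n\ge1$ there is a profile $v$ of memory at most $(m+d)n$ with $\|v-u\|\le C^n/n!$. Consequently,
\[
\limsup_{\eps\to0}\frac{\mem(\eps)}{\ell(\eps)}\le\frac{m+d}2 .
\]
\end{thm}
\begin{proof}
Stack the strategies as $u_t=\bar u(t)+\int_0^tG(t,s)\dd Z_s$. The rows of $G$ that belong to agent $i$ vanish outside the columns $O_i$. Let $\mathsf M$ be the map that sets these entries of a matrix to zero, so that $\mathsf MG=G$. Define
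\[
\lambda(t,s)=\int_s^tG(t,r)H\ep^{(r-s)F}\dd r,\qquad\chi(t,s)=\Cov(u_t,X_s).
\]
By \eqref{signal} and \eqref{shock},
\begin{equation}\label{sdir}
\partial_s\lambda=-\lambda F-GH,\qquad\partial_s\chi=\chi F^\top+(G+\lambda\Gamma)\Gamma^\top,\qquad\rho[u]=G+\lambda\Gamma+\chi H^\top .
\end{equation}

Next, let $y$ collect $X$ and the internal states of $\cA u$ and $\cB X$. For constant matrices,
\[
\cA u-\cB X=Du+\mathsf Cy,\qquad y_t=y_T-\int_t^T(\mathsf Ay_r+\mathsf Bu_r)\dd r-\mathsf E(W_T-W_t).
\]
The increment $W_T-W_t$ is independent of $Z_s$ for $s\le t$. So $\Xi=\rho[y]$ satisfies
\begin{equation}\label{tdir}
\Xi=\partial_s\Cov(y_T,Z_s)-V\big(\mathsf A\Xi+\mathsf B\rho[u]\big)\quad\text{on }\Delta .
\end{equation}
By \eqref{foc} and \eqref{orth}, $\mathsf M(D\rho[u]+\mathsf C\Xi)=0$. That is,
\[
\mathsf M(DG)=-\mathsf M\big(D\lambda\Gamma+D\chi H^\top+\mathsf C\Xi\big).
\]
On the range of $\mathsf M$ the map $G\mapsto\mathsf M(DG)$ is invertible, since $\operatorname{tr}(G^\top\mathsf M(DG))=\operatorname{tr}(G^\top DG)>0$ for $G\ne0$. Thus $G=\mathsf L\Upsilon$, where $\Upsilon=(\Xi,\lambda,\chi)$ and $\mathsf L$ is a constant linear map into the range of $\mathsf M$.

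Let $U$ denote integration over $[0,s]$ in the second variable. Substituting $G=\mathsf L\Upsilon$ into \eqref{sdir} and \eqref{tdir} gives the Goursat problem
\[
\Upsilon=f(t)+g(s)+(V\mathsf L_1+U\mathsf L_2)\Upsilon\quad\text{in }L^2(\Delta).
\]
Here $\mathsf L_1,\mathsf L_2$ are constant linear maps, and $f,g\in L^2[0,T]$ are the boundary values on $s=0$ and $t=T$. We do not need to know $f$ and $g$.

The operators $V$ and $U$ commute on $L^2(\Delta)$, and $\|V^j\|,\|U^j\|\le T^j/j!$. With $c=\max(\|\mathsf L_1\|,\|\mathsf L_2\|)$,
\[
\big\|(V\mathsf L_1+U\mathsf L_2)^n\big\|\le c^n\sum_{j=0}^n\binom nj\frac{T^n}{j!\,(n-j)!}\le\frac{(4cT)^n}{n!}.
\]
Hence $G_n=\mathsf L\sum_{j<n}(V\mathsf L_1+U\mathsf L_2)^j(f+g)$ satisfies $\|G-G_n\|\le C^n/n!$. Now
\[
V^jU^lf=\frac{s^l}{l!}(V^jf)(t),\qquad V^jU^lg=\frac{(T-t)^j}{j!}(U^lg)(s).
\]
So $G_n(t,s)=\sum_{j<n}\Phi_j(t)s^j+\sum_{j<n}(T-t)^j\Psi_j(s)$, where $\Phi_j,\Psi_j$ are square integrable with values in the range of $\mathsf M$. Agent $i$ implements her rows of $v=\bar u+\int_0^\cdot G_n\dd Z$ by storing $\int_0^ts^j\dd Z^{O_i}_s$ and her rows of $\int_0^t\Psi_j\dd Z$, for $j<n$. These are at most $(m+d)n$ numbers.

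Lemma \ref{linear} gives the bound on $\|v-u\|$. By Lemma \ref{regret}, the regret of $v$ is at most $\exp(-(2+o(1))\,n\log n)$, which gives the bound on $\mem$.
\end{proof}

\section{Informed Brokers}\label{informed}

We now compute the growth of $\mem$ in two versions of the broker-trader game. There is one asset, and
\[
\mathrm d\alpha_t=-\kappa\alpha_t\dd t+\varsigma\dd W^*_t,\qquad\alpha_0\sim\mathcal N(0,\Sigma_0),\qquad\mathrm dZ^k_t=\sqrt{\tau_k}\,\alpha_t\dd t+\mathrm dW^k_t ,
\]
with independent Brownian motions, $\kappa\in\RR$, $\Sigma_0\ge0$ and $\varsigma,\tau_k>0$. The price is $z=z_0+Z^0/\sqrt{\tau_0}$, and no trader observes the channel $Z^*=W^*$. Initial inventories and impact are zero. Until Theorem \ref{penalties}, impact is permanent and the agents are \emph{risk neutral}, meaning that all penalties take their least admissible values:
\[
h>0,\qquad p=0,\qquad\phi=h/2,\qquad r^0=r^i=\psi^i=0 .
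\]

\noindent\textbf{Model P (private signal):} There is one trader, with cost $b$. He observes $(Z^0,Z^1)$, and the broker observes $(Z^0,Z^2)$. We set $q=1$.

\medskip\noindent\textbf{Model A (all signals):} There are $N\ge2$ traders, with the same cost $b$ and with $\tau_1=\dots=\tau_N$. Trader $i$ observes $(Z^0,Z^i)$. The broker observes $Z^0,\dots,Z^N$, and she may also observe $Z^*$. We set $q=2$.

\medskip
By \eqref{grad}, the equilibrium conditions are
\begin{equation}\label{rn}
\nu_t=\frac1{2a}\EE\Big[V\Big(\alpha+h\sum_j\eta^j\Big)(t)\,\Big|\,\F^0_t\Big],\qquad\eta^i_t=\frac1{2b}\EE\big[V(\alpha+h\nu)(t)\,\big|\,\F^i_t\big].
\end{equation}
Thus $\Pi\cA=D(1-\mathcal T)$, where
\begin{equation}\label{volt}
\|(\mathcal Tv)_t\|_{L^2(\Omega)}\le C\int_t^T\|v_r\|_{L^2(\Omega)}\dd r .
\end{equation}
It follows that $\|\mathcal T^n\|\le(CT)^n/n!$. So the risk-neutral game is well posed for every $T$, whatever the agents observe. The same argument covers unequal costs $b^i$.

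For $k\in\{1,2\}$ put $k'=3-k$. Let $u^{(k)}$ be the equilibrium strategy of the agent who observes exactly $(Z^0,Z^k)$. In both models $u^{(1)}=\eta^1$. In Model A all traders use the same kernels, by symmetry and uniqueness.

The solution uses three ingredients. First, let $\theta_B,\theta_I$ solve
\[
\theta_B(t)=\frac1{2a}\int_t^T\ep^{-\kappa(r-t)}\big(1+hN\theta_I(r)\big)\dd r,\qquad\theta_I(t)=\frac1{2b}\int_t^T\ep^{-\kappa(r-t)}\big(1+h\theta_B(r)\big)\dd r .
\]
They solve linear differential equations with constant coefficients, so they are entire. Each has a simple zero at $T$. Under full information, $\nu=\theta_B\alpha$ and $\eta^i=\theta_I\alpha$ solve \eqref{rn}. Let $\theta_k$ be the function that belongs to the owner of $u^{(k)}$.

Second, let $\cV_kg(t)=\int_t^T\mathsf v_k(r-t)g(r)\dd r$, where, with $c=h^2/(4ab)$,
\[
\mathsf v_1=\frac h{2b},\quad\mathsf v_2=\frac h{2a}\quad\text{in Model P},\qquad\mathsf v_k(x)=(N-1)\sqrt c\,\sinh(\sqrt c\,x)\quad\text{in Model A}.
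\]
In both models $\mathsf v_k$ is entire and vanishes at $0$ to order exactly $q-1$.

Third, with $\gamma_k=(\kappa^2+\varsigma^2(\tau_0+\tau_k))^{1/2}$, let
\begin{align*}
U_kf(s)&=-\frac{\varsigma^2\tau_k}{\gamma_k}\int_0^s\sinh(\gamma_k(s-r))f(r)\dd r,\\
f_{k,0}(s)&=\Sigma_0\cosh(\gamma_ks)+\frac{\varsigma^2-\kappa\Sigma_0}{\gamma_k}\sinh(\gamma_ks).
\end{align*}
Set $f_{k,-1}=0$, $f_{k,n+1}=U_kf_{k',n}$ for $n\ge0$, and $\beta_{k,n}=\dot f_{k,n}+\kappa f_{k,n}$.

\begin{lem}\label{series}
In Models P and A,
\begin{equation}\label{sol}
u^{(k)}_t=\sum_{n\ge0}g_{k,n}(t)\Big(\sqrt{\tau_k}\int_0^t(f_{k,n}-f_{k',n-1})\dd Z^k+\sqrt{\tau_0}\int_0^tf_{k,n}\dd Z^0\Big).
\end{equation}
Here $g_{k,n+1}=\cV_kg_{k',n}$, and $(g_{1,0},g_{2,0})$ is the unique solution of the Volterra system
\begin{equation}\label{bdry}
\sum_{n\ge0}\beta_{k,n}(t)\,g_{k,n}(t)=\varsigma^2\theta_k(t),\qquad k=1,2 .
\end{equation}
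Each $g_{k,0}$ extends holomorphically to a neighborhood of $T$ and has a simple zero there.
\end{lem}
\begin{proof}
Taking expectations in \eqref{rn} gives a homogeneous Volterra system, so all strategies are centered. By Lemma \ref{linear},
\[
u^{(k)}_t=\int_0^tG_k(t,s)\dd Z^k_s+\int_0^tG^0_k(t,s)\dd Z^0_s .
\]
Consider the errors $e^0=\theta_B\alpha-\nu$ and $e^i=\theta_I\alpha-\eta^i$. Write $e^{(k)}=\theta_k\alpha-u^{(k)}$ and $\chi_k(t,s)=\Cov(e^{(k)}_t,\alpha_s)$.

\emph{Step 1: the equilibrium conditions.} Subtract \eqref{rn} from its full-information version, condition on the agent's information, and use \eqref{orth}. This gives
\begin{equation}\label{err}
\rho_k[e^0]=\frac h{2a}V\sum_{j\ge1}\rho_k[e^j]\quad(k\in O_0),\qquad\rho_k[e^i]=\frac h{2b}V\rho_k[e^0]\quad(k\in O_i).
\end{equation}
Everyone observes channel $0$, so for this channel \eqref{err} is a closed homogeneous Volterra system. Hence $\rho_0[e^i]=0$ for all $i$. From the definition of $\rho$, for $k=1,2$,
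\[
\rho_0[e^{(k)}]=\sqrt{\tau_0}\,\chi_k-G^0_k,\qquad\rho_k[e^{(k)}]=\sqrt{\tau_k}\,\chi_k-G_k,\qquad\rho_k[e^{(k')}]=\sqrt{\tau_k}\,\chi_{k'} .
\]
In Model P, \eqref{err} says that $\rho_k[e^{(k)}]=\sqrt{\tau_k}\,\cV_k\chi_{k'}$. In Model A, both trader $k$ and the broker observe channel $k$, so
\[
\rho_k[e^{(k)}]=cV^2\big(\rho_k[e^{(k)}]+(N-1)\sqrt{\tau_k}\,\chi_{k'}\big).
\]
Since $(N-1)\sum_{j\ge1}c^jV^{2j}=\cV_k$, the same identity follows. In both models, therefore,
\begin{equation}\label{Gchi}
G^0_k=\sqrt{\tau_0}\,\chi_k,\qquad G_k=\sqrt{\tau_k}\,(\chi_k-\cV_k\chi_{k'}).
\end{equation}

\emph{Step 2: the covariance equation.} Put $w_k=\sqrt{\tau_k}G_k+\sqrt{\tau_0}G^0_k$ and $R(r,s)=\Cov(\alpha_r,\alpha_s)$. Then
\[
\chi_k(t,s)=\theta_k(t)R(t,s)-\int_0^tw_k(t,r)R(r,s)\dd r .
\]
We have $R(r,0)=\Sigma_0\ep^{-\kappa r}$ and $(\partial_s+\kappa)R(r,s)=\varsigma^2\ep^{-\kappa(r-s)}\mathbf 1_{\{s<r\}}$. So for a.e.\ $t$ and all $s\le t$,
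\begin{equation}\label{first}
(\partial_s+\kappa)\chi_k(t,s)=\varsigma^2\ep^{\kappa s}\Big[\theta_k(t)\ep^{-\kappa t}-\int_s^tw_k(t,r)\ep^{-\kappa r}\dd r\Big].
\end{equation}
Define $g_{k,0}\in L^2[0,T]$ as the bracket at $s=0$. Then $\chi_k(t,0)=\Sigma_0g_{k,0}(t)$ and $(\partial_s+\kappa)\chi_k(t,0)=\varsigma^2g_{k,0}(t)$. Applying $\partial_s-\kappa$ to \eqref{first} and using \eqref{Gchi} gives
\[
\partial_s^2\chi_k=\kappa^2\chi_k+\varsigma^2w_k=\gamma_k^2\chi_k-\varsigma^2\tau_k\cV_k\chi_{k'} .
\]
Hence $\chi_k=f_{k,0}(s)g_{k,0}(t)+U_k\cV_k\chi_{k'}$, where $U_k$ acts on $s$ and $\cV_k$ on $t$. After $n$ iterations the remainder has norm at most $C^n/n!$, so
\[
\chi_k(t,s)=\sum_{n\ge0}f_{k,n}(s)\,g_{k,n}(t).
\]
With \eqref{Gchi}, this proves \eqref{sol}. For a.e.\ $t$ the series converges in $C^1[0,t]$. Evaluating \eqref{first} at $s=t$ therefore gives \eqref{bdry}.

\emph{Step 3: analyticity.} Since $\gamma_k>|\kappa|$, for $t\ge0$ we have
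\[
\beta_{k,0}(t)=\varsigma^2\Big(\cosh(\gamma_kt)+\frac\kappa{\gamma_k}\sinh(\gamma_kt)\Big)+\Sigma_0\frac{\gamma_k^2-\kappa^2}{\gamma_k}\sinh(\gamma_kt)>0 .
\]
On bounded subsets of $\mathbb C$, $|\beta_{k,n}|\le C^{n+1}/n!$, and $n$-fold convolutions of $\mathsf v_1,\mathsf v_2$ are bounded by $C^n$. With $g=(g_{1,0},g_{2,0})$ and $\theta=(\theta_1,\theta_2)$, the system \eqref{bdry} thus reads
\[
\operatorname{diag}\big(\beta_{1,0}(t),\beta_{2,0}(t)\big)\,g(t)+\int_t^TE(t,r)g(r)\dd r=\varsigma^2\theta(t)
\]
for a matrix $E$ that is entire in $(t,r)$. This Volterra equation of the second kind has a unique solution. On a small complex disc around $T$, its Picard iterates are holomorphic and converge uniformly. Finally, $g(T)=0$ and $\dot g_{k,0}(T)=\varsigma^2\dot\theta_k(T)/\beta_{k,0}(T)\ne0$.
\end{proof}

Each term of \eqref{sol} costs one state variable. To show that no other choice of states does better, we use a standard fact about harmonic measure \cite{GM,Ran}. Let $\mathcal O\subset\mathbb C$ be an open disc or rectangle that contains $0$ and a nondegenerate compact real interval $\mathcal I\not\ni0$. There is a probability measure $\omega$ on $\partial\mathcal O\cup\mathcal I$, with a positive density on the interior of $\mathcal I$, such that
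\begin{equation}\label{harm}
\log|w(0)|\le\int\log|w|\dd\omega\quad\text{for every $w$ holomorphic near }\overline{\mathcal O}.
\end{equation}

\begin{lem}\label{sing}
Let $\mu,\delta>0$, and let $(j_n)$ and $(l_n)$ be strictly increasing sequences of nonnegative integers with $j_n,l_n\le Cn$. Let $\tilde g_n,\tilde f_n$ be holomorphic near the disc $\{|x|\le2\delta\}$, bounded on it by $C^n$, and of modulus at least $C^{-n}$ at $0$. Then the operator on $L^2[0,\delta]$ with kernel
\[
\mathsf k(x,s)=\sum_{n\ge1}(n!)^{-\mu}\,x^{j_n}\tilde g_n(x)\,s^{l_n}\tilde f_n(s)
\]
satisfies $\log\sv_n\sim-\mu\,n\log n$.
\end{lem}
\begin{proof}
For complex $|\zeta|\le2$, let $\mathsf K_\zeta$ be the operator on $L^2[0,\delta]$ with kernel $\mathsf k(\zeta x,\zeta s)$. The first $n-1$ terms have rank less than $n$. Bounding the remaining terms gives
\begin{equation}\label{svup}
\sv_n(\mathsf K_\zeta)\le C^n(n!)^{-\mu}\qquad(|\zeta|\le2).
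\end{equation}

For the lower bound, apply Gram--Schmidt in $L^2[0,\delta]$ to $(x^{j_i})$ and to $(s^{l_i})$. This gives orthonormal polynomials $(e_i)$ and $(\tilde e_i)$. Put
\[
\mathsf d(\zeta)=\det\Big(\iint e_i(x)\,\mathsf k(\zeta x,\zeta s)\,\tilde e_{i'}(s)\dd x\dd s\Big)_{i,i'\le n},\qquad P_n=\prod_{i\le n}(i!)^{-\mu}.
\]
The function $\mathsf d$ is holomorphic, and $|\mathsf d(\zeta)|\le\prod_{i\le n}\sv_i(\mathsf K_\zeta)\le\ep^{Cn^2}P_n$.

Expand $\mathsf d$ by the Cauchy--Binet formula over the $n$-element sets of terms of the series. The set $\{1,\dots,n\}$ contributes a multiple of $\zeta^M$, where $M=\sum_{i\le n}(j_i+l_i)\le Cn^2$. Every other set contributes a multiple of $\zeta^{M+1}$. The Gram--Schmidt matrices are triangular, so $w=\zeta^{-M}\mathsf d/P_n$ is holomorphic with
\[
w(0)=\prod_{i\le n}\tilde g_i(0)\,\tilde f_i(0)\,\langle e_i,x^{j_i}\rangle\,\langle\tilde e_i,s^{l_i}\rangle .
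\]
Each inner product is the norm of a monic polynomial. Among monic polynomials of degree $j$, the Legendre polynomial has the least norm in $L^2[0,\delta]$, namely $\delta^{j+1/2}\binom{2j}j^{-1}(2j+1)^{-1/2}$. Hence $|w(0)|\ge\ep^{-Cn^2}$.

On $|\zeta|=2$ we have $|w|\le\ep^{Cn^2}$. By \eqref{harm} with $\mathcal I=[1/2,1]$, some $\zeta\in[1/2,1]$ has $|w(\zeta)|\ge\ep^{-Cn^2}$. For this $\zeta$, the operator $\zeta\mathsf K_\zeta$ is unitarily equivalent to the compression of $\mathsf K_1$ to $L^2[0,\zeta\delta]$. Writing $\sv_i=\sv_i(\mathsf K_1)$, we conclude that
\[
\prod_{i\le n}\sv_i\ge\ep^{-Cn^2}P_n\quad\text{for all }n .
\]
Fix $\iota\in(0,1)$ and let $n'=\lceil(1+\iota)n\rceil$. Use the last bound at $n'$, and \eqref{svup} for $i<n$:
\[
\sv_n^{\,n'-n+1}\ge\prod_{i=n}^{n'}\sv_i\ge\ep^{-Cn^2}(n'!)^{-\mu(n'-n+1)} .
\]
So $\log\sv_n\ge-\mu\log(n'!)-Cn/\iota$. Divide by $n\log n$, let $n\to\infty$, and then let $\iota\to0$.
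\end{proof}

From now on, $\cK$ is the operator of Proposition \ref{hankel} for the kernel $G_1$. It maps trader $1$'s private signal on $[0,T/2]$ to his trades on $[T/2,T]$.

\begin{thm}\label{sharp}
In Models P and A, for every $T>0$, we have $\log\sv_n(\cK)\sim-(q+2)\,n\log n$. As $\eps\to0$,
\[
\mem(\eps)\sim\tfrac16\,\ell(\eps)\quad\text{in Model P},\qquad\qquad\mem(\eps)\sim\tfrac18\,\ell(\eps)\quad\text{in Model A}.
\]
\end{thm}
\begin{proof}
Let $\tilde v,\tilde f$ be holomorphic on a disc centered at $0$. The convolution of $x^{l-1}\tilde v(x)/(l-1)!$ with $x^j\tilde f(x)/j!$ equals $x^{j+l}\tilde g(x)/(j+l)!$, where $\tilde g(x)$ is the average of $\tilde v((1-\beta)x)\tilde f(\beta x)$ over a Beta-distributed $\beta$. So $\tilde g(0)=\tilde v(0)\tilde f(0)$ and $\sup|\tilde g|\le\sup|\tilde v|\,\sup|\tilde f|$.

Apply this repeatedly to $U_k$, with $l=2$, and to $\cV_k$, with $l=q$. Put $j_*=0$ if $\Sigma_0>0$ and $j_*=1$ otherwise. By Lemma \ref{series}, for some $\delta\in(0,T/2)$,
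\[
f_{k,n}(s)=\frac{s^{2n+j_*}}{(2n+j_*)!}\,\tilde f_{k,n}(s),\qquad g_{k,n}(T-x)=\frac{x^{qn+1}}{(qn+1)!}\,\tilde g_{k,n}(x).
\]
The functions $\tilde f_{k,n},\tilde g_{k,n}$ are holomorphic near $\{|x|\le2\delta\}$, bounded there by $C^{n+1}$, and of modulus at least $C^{-n-1}$ at $0$. On all of $[0,T]$, the same computation and Young's inequality give $\sup|f_{k,n}|\le C^{n+1}/(2n)!$ and $\|g_{k,n}\|_{L^2}\le C^{n+1}/(qn)!$.

\emph{Upper bounds.} Keeping the first $n$ terms of \eqref{sol} gives a strategy of memory at most $n$. Its kernel is within $C^n(n!)^{-(q+2)}$ of the true kernel, and the same quantity bounds $\sv_{n+1}(\cK)$. In Model P this approximates both agents.

In Model A, let the broker use her best response \eqref{rn} to the truncated strategies. Her error is of the same order. The aggregate truncated flow is $\sum_{j<n}g_{1,j}(t)\xi^j_t$, where each $\xi^j$ is a scalar integral of a deterministic function against $(Z^0,\dots,Z^N)$. For $r\ge t$, both $\EE[\xi^j_r-\xi^j_t\,|\,\F^0_t]$ and $\EE[\alpha_r\,|\,\F^0_t]$ are deterministic multiples of the scalar Kalman--Bucy filter $\EE[\alpha_t\,|\,\F^0_t]$. So her memory is at most $n+1$.

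In both models, Lemma \ref{regret} bounds the regret by $\exp(-(2(q+2)+o(1))\,n\log n)$. Therefore $\mem(\eps)\le(1+o(1))\,\ell(\eps)/(2(q+2))$.

\emph{Lower bounds.} Restrict $G_1$ to $[T-\delta,T]\times[0,\delta]$ and remove the term $n=0$, which has rank one. In the variables $(x,s)=(T-t,s)$, the remaining kernel satisfies Lemma \ref{sing} with
\[
j_n=qn+1,\qquad l_n=2n-2+j_*,\qquad\mu=q+2 .
\]
Indeed, the leading term of $f_{1,n}-f_{2,n-1}$ at $0$ is that of $-f_{2,n-1}$, and $j_n!\,l_n!/(n!)^{q+2}$ lies between $C^{-n}$ and $C^n$. This proves the claim about $\sv_n(\cK)$. Proposition \ref{hankel} then gives $\mem(\eps)\ge(1-o(1))\,\ell(\eps)/(2(q+2))$.
\end{proof}

Next we allow nonlinear states, such as the hidden state of a recurrent network. Let $Z^+$ be the path of increments of $(Z^0,Z^1)$ after $T/2$. A strategy $v$ of trader $1$ has \emph{width $n$ and sensitivity $\Lambda$} if
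\[
v|_{[T/2,T]}=\Psi(\xi,Z^+).
\]
Here $\xi$ is any $\F^1_{T/2}$-measurable vector in $\RR^n$ with $\EE|\xi|^2\le1$, and $\Psi$ is a Borel map into $L^2[T/2,T]$ that is $\Lambda$-Lipschitz in $\xi$.

\begin{thm}\label{nonlinear}
In Models P and A, the equilibrium strategy $\eta^1$ has no representation with finite width and sensitivity. Fix $R>0$. If trader $1$'s strategy in an $\eps$-Nash equilibrium has width $n$ and sensitivity at most $\eps^{-R}$, then, as $\eps\to0$,
\[
n\ge\frac{1-o(1)}{8(q+2)(1+2R)}\,\ell(\eps).
\]
\end{thm}
\begin{proof}
Let $\mathcal Y$ be generated by $\alpha$, $W^0$ and the increments of $W^1$ after $T/2$. Then $Z^+$ is $\mathcal Y$-measurable. On $[T/2,T]$, the strategy $\eta^1$ is a $\mathcal Y$-measurable function plus $\int_0^{T/2}G_1(\cdot,s)\dd W^1_s$. This integral is independent of $\mathcal Y$. Its coordinates along the left singular vectors of $\cK$ are independent, with laws $\mathcal N(0,\sv_j^2)$. So for every $n'$, the probability that $\eta^1$ lies in a ball of $L^2[T/2,T]$ with radius $2\varrho$ and $\mathcal Y$-measurable center is at most $(2\varrho/\sv_{n'})^{n'}$.

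Let $v$ have width $n$ and sensitivity $\Lambda$, and take $\varrho>0$ with $\varrho\ge2\|v-\eta^1\|$. By Chebyshev's inequality, with probability at least $1/2$ we have both $|\xi|\le2$ and $\|v-\eta^1\|_{L^2[T/2,T]}\le\varrho$. The ball $\{|\xi|\le2\}$ has a $(\varrho/\Lambda)$-net of at most $(1+4\Lambda/\varrho)^n$ points $\xi_j$. On the event above, $\eta^1$ is within $2\varrho$ of some $\Psi(\xi_j,Z^+)$. Hence
\[
\frac12\le\Big(1+\frac{4\Lambda}\varrho\Big)^n\Big(\frac{2\varrho}{\sv_{n'}}\Big)^{n'} .
\]
If $v=\eta^1$, take $n'=n+1$ and let $\varrho\to0$ to get a contradiction. For an $\eps$-Nash equilibrium, Lemma \ref{regret} allows $\varrho=C\sqrt\eps$. Take the largest $n'$ with $\sv_{n'}\ge\eps^{1/4}$. By Theorem \ref{sharp}, $n'\sim\ell(\eps)/(4(q+2))$. Taking logarithms gives $n(R+\frac12+o(1))\ge n'(\frac14-o(1))$.
\end{proof}

Finally, we restore inventory penalties and transient impact. Keep the information of Model P or A, fix a vector $\vartheta$ with nonnegative entries, and set
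\[
\big(p,\ \phi-h/2,\ r^0,\ (r^i)_{i\ge1},\ (\psi^i)_{i\ge1}\big)=\zeta\vartheta,\qquad\zeta\ge0 .
\]
Let $\zeta_*$ be the first value at which the game is not well posed, or $\infty$ if there is none. Invertibility is an open condition, so $\zeta_*>0$. The proof of Lemma \ref{btlq} shows that $\zeta_*\to\infty$ as $T\to0$.

\begin{thm}\label{penalties}
For Lebesgue-almost every $\zeta\in(0,\zeta_*)$,
\[
0<\limsup_{\eps\to0}\frac{\mem(\eps)}{\ell(\eps)}<\infty\qquad\text{and}\qquad\liminf_{\eps\to0}\frac{\mem(\eps)\,(\log\log(1/\eps))^2}{\ell(\eps)}>0 .
\]
\end{thm}
\begin{proof}
The upper bound is Theorem \ref{upper}. Fix a compact interval $\mathcal I\subset(0,\zeta_*)$. By \eqref{grad}, $\cA$ is an entire function of $\zeta$. So the complexified operator $\Pi\cA$ is invertible near the closure of a thin rectangle $\mathcal O$ containing $0$ and $\mathcal I$. There the solution of \eqref{foc} is holomorphic in $\zeta$. By Lemma \ref{linear}, so is the associated operator $\cK_\zeta$. Choose $C_0\ge1$ with $\|\cK_\zeta\|\le C_0$ on $\overline{\mathcal O}$.

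For $n\ge2$, let $\mathsf d_n(\zeta)$ be the determinant of the matrix of $\cK_\zeta$ between the first $2n$ right and left singular vectors of $\cK_0$. Put
\[
w_n(\zeta)=-\frac{\log\big(|\mathsf d_n(\zeta)|/C_0^{2n}\big)}{n^2\log n}\ge0 .
\]
Since $|\mathsf d_n(\zeta)|\le C_0^n\,\sv_{n+1}(\cK_\zeta)^n$, we have
\[
\log\sv_{n+1}(\cK_\zeta)\ge-w_n(\zeta)\,n\log n .
\]
Theorem \ref{sharp} gives $w_n(0)\le C$, so \eqref{harm} gives $\int w_n\dd\omega\le C$. For almost every $\zeta\in\mathcal I$, Fatou's lemma yields $\liminf_nw_n(\zeta)<\infty$. Markov's inequality and the Borel--Cantelli lemma yield $w_{2^j}(\zeta)\le j^2$ for all large $j$.

Fix such a $\zeta$. For some $R\ge1$ there are infinitely many $n$ with $w_n(\zeta)\le R$. For these $n$ put $\eps_n=\ep^{-3Rn\log n}$. Proposition \ref{hankel} gives $\mem(\eps_n)>n\sim\ell(\eps_n)/(3R)$ for large $n$, which is the first claim. By monotonicity of singular values, $\log\sv_n(\cK_\zeta)\ge-Cn(\log n)^3$ for all large $n$. Proposition \ref{hankel} then gives the second claim.
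\end{proof}

\section{The Memory Dichotomy}\label{dich}

To complete the classification, we show that every pattern that is not rooted carries a copy of Model P.

\begin{thm}\label{main}
Fix a pattern and a horizon $T>0$. Consider the well-posed linear-quadratic games of Definition \ref{lq} that have this pattern.
\begin{enumerate}
\item[(i)] If the pattern is rooted, the equilibrium of every such game has finite memory. In particular, $\mem$ is bounded.
\item[(ii)] If the pattern is not rooted, every such game has $\mem(\eps)=O(\ell(\eps))$, and some such game has $\mem(\eps)\ge(\frac16-o(1))\,\ell(\eps)$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (i) is Theorem \ref{finite}, and the upper bound in (ii) is Theorem \ref{upper}. For the lower bound, let $\cC$ be strongly connected with no least element. Since $\cC$ is finite, it has two minimal elements $i_*,j_*$ that are incomparable.

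Use the signals of Model P. Every agent observes channel $0$. Agent $i$ observes channel $1$ unless $i\preceq j_*$, and channel $2$ unless $i\preceq i_*$. This assignment respects $\preceq$. Agent $i_*$ observes channel $1$ but not $2$, and $j_*$ observes channel $2$ but not $1$. Every $i\in\cC$ observes at least one of the two. Otherwise, minimality of $i_*$ would give $i_*\preceq i\preceq j_*$.

Choose a closed walk $i_0\to i_1\to\dots\to i_L$ in $\cC$ with $i_0=i_L=i_*$ that visits $j_*$. Label it as follows. Put $k_0=1$. Put $k_l=k_{l-1}$ if $i_l$ observes channel $k_{l-1}$, and $k_l=3-k_{l-1}$ otherwise. Then $i_l$ always observes channel $k_l$, and $k_L=1$. The label changes at least once, because it equals $2$ at $j_*$. Whenever it changes, $i_l$ observes exactly $(Z^0,Z^{k_l})$.

For $l=1,\dots,L$, give agent $i_l$ a scalar control $v^l$, and put $v^0=v^L$. Define the targets
\[
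w^l=v^{l-1}\quad\text{if }k_l=k_{l-1},\qquad\qquad w^l=V(\alpha+v^{l-1})\quad\text{if }k_l\ne k_{l-1}.
\]
An agent $i$ on the walk maximizes $-\frac12\sum_{l:\,i_l=i}\|v^l-w^l\|^2$. An agent off the walk maximizes $-\frac12\|u^i\|^2$. This game has the given pattern, and $\cA_{ii}=1$. The changes of label cut the cycle into paths. So $D+D^\top$ is a direct sum of tridiagonal matrices with entries $-1,2,-1$, and it is positive definite.

Write $\Pi\cA=1-\mathcal T$. A full turn of the walk applies $V$ at least once, so $\mathcal T^L$ satisfies \eqref{volt}. Hence $\mathcal T$ has spectral radius zero and the game is well posed.

Let $u^{(1)},u^{(2)}$ be the equilibrium of Model P with $2a=2b=h=1$. Consider the admissible profile $v^l=u^{(k_l)}$, with zero controls off the walk. Where the label does not change, $v^l=w^l$. Where it changes, the condition $v^l_t=\EE[w^l_t\,|\,\F^{i_l}_t]$ is \eqref{rn}. So this profile is the equilibrium, and $G_1$ is an entry of its kernel. Proposition \ref{hankel} and Theorem \ref{sharp} give the lower bound.
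\end{proof}

\section{Conclusion}

We determined the worst-case order of memory for every pattern of interaction and information, in well-posed finite-horizon linear-quadratic games with constant coefficients and exogenous Gauss--Markov signals. Rooted patterns need finitely many filters. All other patterns need order $\log(1/\eps)/\log\log(1/\eps)$ in the worst case. A broker who sees only prices makes the pattern rooted, however many informed clients she has. In Models P and A, giving her more information rules out an exact finite-dimensional solution. The number of states needed for accuracy $\eps$ nevertheless grows more slowly than the number of digits of $\eps$.

Some questions remain open. The lower bound in Theorem \ref{main} concerns some game with the given pattern, and a criterion for each individual game would be stronger. With penalties or transient impact we have not found the sharp constant, and Theorem \ref{penalties} holds only for almost every parameter value. The upper bound uses constant coefficients and exogenous signals. It would be natural to ask how it changes when the broker also learns from a noisy observation of her clients' order flow.

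\begin{thebibliography}{99}

\bibitem{Bab} S.~Babichenko. Forecasting and manipulating the forecasts of others. arXiv:2603.12140, 2026.

\bibitem{Bro} R.~W. Brockett. \emph{Finite Dimensional Linear Systems}. Wiley, 1970.

\bibitem{CJS} \'A.~Cartea, S.~Jaimungal, and L.~S\'anchez-Betancourt. Nash equilibrium between brokers and traders. arXiv:2407.10561, 2024.

\bibitem{CS} \'A.~Cartea and L.~S\'anchez-Betancourt. Brokers and informed traders: dealing with toxic flow and extracting trading signals. \emph{SIAM Journal on Financial Mathematics}, 2025.

\bibitem{CJ} R.~Chahrour and K.~Jurado. Revisiting the forecasts of others. Working paper, 2024.

\bibitem{GM} J.~B. Garnett and D.~E. Marshall. \emph{Harmonic Measure}. Cambridge University Press, 2005.

\bibitem{GSS} Y.~Guan, I.~Shames, and T.~H. Summers. Best response convergence for zero-sum stochastic dynamic games with partial and asymmetric information. arXiv:2501.06181, 2025. See also arXiv:2608.13755, 2026.

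\bibitem{HT} Z.~Huo and N.~Takayama. Rational expectations models with higher-order beliefs. \emph{Review of Economic Studies}, 2025.

\bibitem{LL} L.~Lessard and S.~Lall. Optimal control of two-player systems with output feedback. \emph{IEEE Transactions on Automatic Control}, 60, 2015.

\bibitem{LS} R.~S. Liptser and A.~N. Shiryaev. \emph{Statistics of Random Processes I}. Springer, second edition, 2001.

\bibitem{MR} I.~Makarov and O.~Rytchkov. Forecasting the forecasts of others: implications for asset pricing. \emph{Journal of Economic Theory}, 147, 2012.

\bibitem{NL} A.~Nayyar and L.~Lessard. Optimal control for LQG systems on graphs, Part I: structural results. arXiv:1408.2551, 2014.

\bibitem{Nim} K.~Nimark. Dynamic higher order expectations. CEPR Discussion Paper, 2017.

\bibitem{Rad} R.~Radner. Team decision problems. \emph{Annals of Mathematical Statistics}, 33, 1962.

\bibitem{Ran} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

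\bibitem{Tow} R.~M. Townsend. Forecasting the forecasts of others. \emph{Journal of Political Economy}, 91, 1983.

\bibitem{WJ} X.~Wu and S.~Jaimungal. Broker-trader partial information Nash-equilibria. arXiv:2412.17712, 2024.

\end{thebibliography}
\end{document}
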